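\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Optimal Set of Regularized Two-Layer ReLU Networks:\\
a Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lacotte and Pilanci proved that the global minimizers of a sufficiently
wide two-layer ReLU network with weight decay are exactly the splittings of the
solutions of a cone-constrained convex program. We derive their theorem, at
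full strength, from one identity: the training loss of any network equals the
convex objective at an explicit feasible point, plus one square per neuron. The
squares are nonnegative, which gives the optimal value, and they vanish at an
optimum, which gives the splitting. The proof needs no duality, no rescaling or
merging of neurons, and no equality case of the triangle inequality. It also
applies (i) at every width, once the convex program is given a cardinality
constraint, and (ii) to approximate minimizers, with a sharp constant.
\end{abstract}

\section{Introduction}

Fix a data matrix $X\in\R^{n\times d}$, a weight decay parameter $\beta>0$ and
a convex loss $\ell:\R^n\to\R$, which carries the labels. A network of width
$m\ge1$ is a list $\theta=((u_j,\alpha_j))_{j=1}^m$ of neurons
$(u_j,\alpha_j)\in\R^d\times\R$, and $\Theta_m$ is the space of these lists.
With $\sigma(z)=\max\{z,0\}$ acting entrywise, the training problem is
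\begin{equation}\label{eq:train}
\cP_m^*=\inf_{\theta\in\Theta_m}\cL_\beta(\theta),\qquad
\cL_\beta(\theta)=\ell\Big(\sum_{j=1}^m\alpha_j\sigma(Xu_j)\Big)
+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).
\end{equation}
Its set of minimizers is $\Theta_m^*$.

List the distinct matrices $\diag(\mathbf 1(Xu\ge0))$, $u\in\R^d$, as
$D_1,\dots,D_p$. For $1\le i\le p$ put
\[
C_i=C_{i+p}=\{u\in\R^d:(2D_i-I)Xu\ge0\},\qquad D_{i+p}=-D_i .
\]
The convex program of \citet{PE20} has the variable $W=(w_1,\dots,w_{2p})$ in
$\cW=C_1\times\dots\times C_{2p}$, and reads
\begin{equation}\label{eq:convex}
\cP_c^*=\inf_{W\in\cW}\cL_\beta^c(W),\qquad
\cL_\beta^c(W)=\ell\Big(\sum_{i=1}^{2p}D_iXw_i\Big)
+\beta\sum_{i=1}^{2p}\|w_i\|.
\end{equation}
\citet[Theorem~1]{WLP22} showed how to obtain all of $\Theta_m^*$ from the
solutions of \eqref{eq:convex}, as soon as one of these solutions has at most
$m$ nonzero blocks. This paper gives a simpler, self-contained proof of their
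theorem.

\subsection{Prior and related work}

\citet{PE20} proved by semi-infinite duality that \eqref{eq:train} and
\eqref{eq:convex} have the same value for large $m$, and they converted convex
solutions into optimal networks. The description of the whole optimal set is
due to \citet{WLP22}; see \citet{MIR24} for an exposition. Their proof is
brief, but one inclusion rests on their Lemma~2, which quotes the equality of
values from \citet{PE20}. They also reach this equality without duality,
through minimal networks and a finer family of cones. For the other inclusion,
they use rescaling to balance each neuron of an optimal network, and leave it
to the reader to check that neurons in a common cone are positively colinear
and form a splitting.

\citet[Theorem~2.1]{MSP22} give another duality-free proof that the values
agree. It passes through a mixed-integer reformulation, in which neurons are
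merged. \citet[Lemma~B.2]{MP23} use recursive merging to show that minimizers
with the same convex image differ by permutations, splits and merges. That
paper and \citet{KMP25} go on to describe the solutions of the convex program
itself by duality. The argument closest in form to ours is that of
\citet{EY26}, who solve the case of $d=1$ and squared loss with a chain of
three inequalities and their equality conditions.

We borrow several ideas. The map from convex variables to neurons is that of
\citet{PE20}. Adding the vectors $|\alpha_j|u_j$ within a cone is the
construction of \citet{WLP22}. The link between weight decay and a sum of norms
goes back at least to \citet{NTS15}. The algebra in our identity is classical
as well: it computes the remainder in the one-column case of the nuclear norm
bound $\|AB^\top\|_*\le\frac12(\|A\|_F^2+\|B\|_F^2)$ \citep{SRJ04}. Related
variational formulas underlie Hadamard parametrizations of the group lasso
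\citep{PP22}. What we add is the observation that this remainder, taken over
all neurons of one cone and one sign, is enough to prove the whole theorem.

\subsection{Summary of our contributions}

Section~\ref{sec:split} recalls splittings and evaluates the loss on them.

Section~\ref{sec:map} states the identity and the characterization of
$\Theta_m^*$. The complete proof is Appendix~\ref{app:main}, which quotes no
outside result.

Section~\ref{sec:more} extends the characterization to narrow networks and to
approximate minimizers. The main proof does not depend on this section.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. Let
$s_i=1$ for $i\le p$ and $s_i=-1$ for $i>p$. Each $C_i$ is a closed convex
cone, and every $u\in\R^d$ lies in the cone of its own pattern. For $i\le p$
and $u\in C_i$, the entries of $Xu$ kept by $D_i$ are nonnegative and the
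others are nonpositive. Therefore
\begin{equation}\label{eq:linear}
D_iXu=s_i\,\sigma(Xu)\qquad\text{for all } i\in[2p],\ u\in C_i .
\end{equation}

Let $\cW^*$ be the solution set of \eqref{eq:convex}, and let $\|W\|_0$ count
the nonzero blocks of $W$. Following \citet{WLP22}, set
\[
\cW_m=\{W\in\cW:\|W\|_0\le m\},\qquad
\cW_m^*=\cW_m\cap\cW^*,\qquad
m^*=\min_{W\in\cW^*}\|W\|_0,
\]
with $m^*=\infty$ if $\cW^*$ is empty. Thus $m\ge m^*$ means exactly that
$\cW_m^*\ne\varnothing$.

\section{Split neural networks}\label{sec:split}

For $W\in\cW$, let $\psi(W)$ be the network that has the neuron
\begin{equation}\label{eq:psi}
\sqrt{\|w_i\|}\,\Big(\frac{w_i}{\|w_i\|},\,s_i\Big)
\end{equation}
for each nonzero block $w_i$.

\begin{definition}[Splittings]
A \emph{splitting} of a neuron $(u,\alpha)$ is a finite family of neurons
$\sqrt{t_j}\,(u,\alpha)$ whose weights $t_j\ge0$ sum to $1$. The set $S_m(W)$
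consists of the networks in $\Theta_m$ obtained by replacing each neuron of
$\psi(W)$ by a splitting, adding any number of zero neurons, and listing the
result in any order. We put
\[
\tilde\Theta_m^{\mathrm{cvx}}=\bigcup_{W\in\cW_m^*}S_m(W).
\]
\end{definition}

This is the set denoted by the same symbol in \citet{WLP22}. A piece of weight
$t$ carries the fraction $t$ of the output and of the penalty of its parent,
which gives the following familiar fact.

\begin{proposition}\label{prop:split}
If $W\in\cW_m$, then $S_m(W)$ is nonempty and
$\cL_\beta(\theta)=\cL_\beta^c(W)$ for all $\theta\in S_m(W)$.
\end{proposition}

\section{Mapping neural networks to the convex program by completing the
square}\label{sec:map}

Let $\theta\in\Theta_m$ be arbitrary. Sort its neurons by cone and by sign:
partition $[m]$ into possibly empty groups $J_1,\dots,J_{2p}$ such that
\begin{equation}\label{eq:group}
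u_j\in C_i\quad\text{and}\quad\alpha_j=s_i|\alpha_j|\qquad\text{for } j\in J_i .
\end{equation}
This is possible because the cones cover $\R^d$ and each occurs with both
signs. A neuron that fits several groups may go to any one of them. Define
$W=(w_1,\dots,w_{2p})$ and unit vectors $v_1,\dots,v_{2p}\in\R^d$ by
\begin{equation}\label{eq:W}
w_i=\sum_{j\in J_i}|\alpha_j|\,u_j=\|w_i\|\,v_i .
\end{equation}
When $w_i=0$, any unit vector $v_i$ will do; it need not lie in $C_i$.

\begin{proposition}\label{prop:identity}
The point $W$ belongs to $\cW_m$, and
\begin{equation}\label{eq:identity}
\boxed{\ \cL_\beta(\theta)=\cL_\beta^c(W)
+\frac\beta2\sum_{i=1}^{2p}\sum_{j\in J_i}\big\|u_j-|\alpha_j|v_i\big\|^2 .\ }
\end{equation}
\end{proposition}

The reason is that the two models make the same predictions, while the cross
terms of the squares in group $i$ add up to $-2v_i^\top w_i=-2\|w_i\|$.

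\subsection{The set of global minimizers}

By \eqref{eq:identity}, a network attains the value $\cP_c^*$ only if $W$ is
optimal and $(u_j,\alpha_j)=|\alpha_j|(v_i,s_i)$ throughout each group. These
equations describe a splitting.

\begin{theorem}[{\citealp[Theorem~1]{WLP22}}]\label{thm:main}
For every width $m\ge m^*$, we have $\cP_m^*=\cP_c^*$ and
$\Theta_m^*=\tilde\Theta_m^{\mathrm{cvx}}$.
\end{theorem}

To compare with the earlier duality-free arguments, remove their auxiliary
problems and classes of networks. What remains is a rescaling step followed by
a merging step:
\[
\frac12\sum_{j\in J_i}\big(\|u_j\|^2+\alpha_j^2\big)
\ \ge\ \sum_{j\in J_i}|\alpha_j|\,\|u_j\|
\ \ge\ \Big\|\sum_{j\in J_i}|\alpha_j|u_j\Big\| .
\]
To find the minimizers this way, one derives $\|u_j\|=|\alpha_j|$ from equality
in the arithmetic--geometric mean inequality. One then derives a common
direction for the nonzero terms from equality in the triangle inequality, and
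combines the two conditions to solve for $u_j$. Identity \eqref{eq:identity}
replaces both inequalities and both equality cases by the expansion of one
square, which displays the formula for $u_j$. Balancedness and colinearity are
no longer steps of the proof. The equality of values, which was an input to the
original proof, comes from the same line.

\begin{example}
Take $X=(1,-1)^\top$, $\ell(z)=\frac12\|z-(2,-2)^\top\|^2$ and $\beta=1$. The
patterns $\diag(1,0)$, $\diag(0,1)$ and $I$ have the cones $C_1=[0,\infty)$,
$C_2=(-\infty,0]$ and $C_3=\{0\}$. On $\cW$,
\[
\cL_\beta^c(W)=3+\tfrac12(w_1-w_4-1)^2+\tfrac12(w_5-w_2+1)^2+2|w_4|+2|w_2| .
\]
The only solution has $w_1=1$, $w_5=-1$ and no other nonzero block, so
$\psi(W)$ consists of $(1,1)$ and $(-1,-1)$. For $m\ge2$, a network is
therefore optimal if and only if
\[
u_j=\alpha_j\ \text{ for all } j,\qquad
\sum_{j:\,u_j>0}u_j^2=\sum_{j:\,u_j<0}u_j^2=1 .
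\]
The two neurons of $\psi(W)$ have the same product $\alpha u$ and cannot be
merged. This is why \eqref{eq:group} records the cone of $u_j$ and the sign of
$\alpha_j$ separately.
\end{example}

\section{Narrow networks and approximate minimizers}\label{sec:more}

The proofs for this section are in Appendix~\ref{app:more}.

\subsection{Networks of any width}

The proof of Theorem~\ref{thm:main} uses no property of $\ell$, whose convexity
serves only to make \eqref{eq:convex} a convex program. The condition on the
width can also be dropped, at the price of a cardinality constraint.

\begin{corollary}\label{cor:width}
Let $m\ge1$ and let $\ell:\R^n\to\R$ be any function. Then
$\cP_m^*=\inf_{\cW_m}\cL_\beta^c$, and $\Theta_m^*$ is the union of the sets
$S_m(W)$ over all minimizers $W$ of $\cL_\beta^c$ on $\cW_m$.
\end{corollary}

For the usual losses, Theorem~\ref{thm:main} already covers every $m\ge n$.
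This bound is known (see \citealp{KMP25}), and we include a proof by the
pruning argument of \citet{MP23}.

\begin{lemma}\label{lem:size}
If $\ell$ is convex and bounded below, then $\cW^*\ne\varnothing$. Whenever
$\cW^*\ne\varnothing$, we have $m^*\le n$.
\end{lemma}

\subsection{Approximate minimizers are close to splittings}

The sum of squares in \eqref{eq:identity} also bounds the Euclidean distance,
in parameter space, from $\theta$ to $S_m(W)$.

\begin{theorem}\label{thm:stable}
Let $\theta\in\Theta_m$ and let $W$ be given by \eqref{eq:W}. There is
$\theta'\in S_m(W)$ such that
\begin{equation}\label{eq:stable}
\cL_\beta(\theta)\ \ge\ \cL_\beta^c(W)+\frac\beta2\|\theta-\theta'\|^2 .
\end{equation}
In particular, if $m\ge m^*$ and $\cL_\beta(\theta)\le\cP_m^*+\varepsilon$,
then $\cL_\beta^c(W)\le\cP_c^*+\varepsilon$ and
$\|\theta-\theta'\|\le\sqrt{2\varepsilon/\beta}$.
\end{theorem}

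The constant in \eqref{eq:stable} cannot be increased: if every $\alpha_j$ is
zero, then $W=0$, $\theta'=0$ and equality holds. The theorem measures the
distance to a splitting of an approximate convex solution. The distance to
$\Theta_m^*$ itself also depends on how fast $\cL_\beta^c$ grows away from
$\cW^*$.

\begin{thebibliography}{10}

\bibitem[Eshima and Yamada(2026)]{EY26}
H.~Eshima and M.~Yamada.
Effects of width-dependent model hyperparameters and $\ell_2$-regularization on
the loss landscape of two-layer ReLU networks. arXiv:2607.16720, 2026.

\bibitem[Kim et~al.(2025)]{KMP25}
S.~Kim, A.~Mishkin and M.~Pilanci.
Exploring the loss landscape of regularized neural networks via convex duality.
\emph{ICLR}, 2025. arXiv:2411.07729.

\bibitem[Merckl\'e et~al.(2024)]{MIR24}
V.~Merckl\'e, F.~Iutzeler and I.~Redko.
The hidden convex optimization landscape of two-layer ReLU networks.
\emph{ICLR Blogposts}, 2024. hal-04521343.

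\bibitem[Mishkin and Pilanci(2023)]{MP23}
A.~Mishkin and M.~Pilanci.
Optimal sets and solution paths of ReLU networks.
\emph{ICML}, 2023. arXiv:2306.00119.

\bibitem[Mishkin et~al.(2022)]{MSP22}
A.~Mishkin, A.~Sahiner and M.~Pilanci.
Fast convex optimization for two-layer ReLU networks: equivalent model classes
and cone decompositions. \emph{ICML}, 2022. arXiv:2202.01331.

\bibitem[Neyshabur et~al.(2015)]{NTS15}
B.~Neyshabur, R.~Tomioka and N.~Srebro.
In search of the real inductive bias: on the role of implicit regularization in
deep learning. \emph{ICLR Workshop}, 2015.

\bibitem[Pilanci and Ergen(2020)]{PE20}
M.~Pilanci and T.~Ergen.
Neural networks are convex regularizers: exact polynomial-time convex
optimization formulations for two-layer networks.
\emph{ICML}, 2020. arXiv:2002.10553.

\bibitem[Poon and Peyr\'e(2022)]{PP22}
C.~Poon and G.~Peyr\'e.
Smooth over-parameterized solvers for non-smooth structured optimization.
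arXiv:2205.01385, 2022.

\bibitem[Srebro et~al.(2004)]{SRJ04}
N.~Srebro, J.~Rennie and T.~Jaakkola.
Maximum-margin matrix factorization. \emph{NIPS}, 2004.

\bibitem[Wang et~al.(2022)]{WLP22}
Y.~Wang, J.~Lacotte and M.~Pilanci.
The hidden convex optimization landscape of regularized two-layer ReLU
networks: an exact characterization of optimal solutions.
\emph{ICLR}, 2022. arXiv:2006.05900.

\end{thebibliography}

\appendix

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:split}}

Padding $\psi(W)$ with zero neurons gives an element of $S_m(W)$. By
\eqref{eq:linear}, a piece of weight $t$ of the neuron \eqref{eq:psi} adds
$t\,s_i\sigma(Xw_i)=t\,D_iXw_i$ to the prediction. It adds $t\,\beta\|w_i\|$ to
the penalty. The weights of each nonzero block sum to $1$, so
$\cL_\beta(\theta)=\cL_\beta^c(W)$. \qed

\subsection{Proof of Proposition~\ref{prop:identity}}

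Each $w_i$ lies in the convex cone $C_i$, and at most $m$ groups are nonempty.
Hence $W\in\cW_m$. By \eqref{eq:linear}, \eqref{eq:group} and \eqref{eq:W},
\begin{align}
\sum_{j\in J_i}\alpha_j\sigma(Xu_j)
&=\sum_{j\in J_i}|\alpha_j|\,D_iXu_j=D_iXw_i,\notag\\
\sum_{j\in J_i}\big\|u_j-|\alpha_j|v_i\big\|^2
&=\sum_{j\in J_i}\big(\|u_j\|^2+\alpha_j^2\big)-2v_i^\top w_i .
\label{eq:square}
\end{align}
Since $v_i^\top w_i=\|w_i\|$, summing both lines over $i$ gives
\eqref{eq:identity}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:identity}, $\cL_\beta\ge\cP_c^*$ on $\Theta_m$. By
Proposition~\ref{prop:split}, $\cL_\beta=\cP_c^*$ on
$\tilde\Theta_m^{\mathrm{cvx}}$, and this set is nonempty because $m\ge m^*$.
Hence $\cP_m^*=\cP_c^*$ and
$\tilde\Theta_m^{\mathrm{cvx}}\subseteq\Theta_m^*$.

Now let $\theta\in\Theta_m^*$. As $\cL_\beta(\theta)=\cP_c^*\le\cL_\beta^c(W)$,
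identity \eqref{eq:identity} forces $W\in\cW_m^*$ and makes every square
vanish. With \eqref{eq:group}, this says
\[
(u_j,\alpha_j)=|\alpha_j|\,(v_i,s_i)\qquad\text{for } j\in J_i .
\]
Substituting into \eqref{eq:W} gives $\sum_{j\in J_i}\alpha_j^2=\|w_i\|$. So
group $i$ consists of zero neurons if $w_i=0$, and otherwise it is the
splitting of \eqref{eq:psi} with weights $t_j=\alpha_j^2/\|w_i\|$. Thus
$\theta\in S_m(W)\subseteq\tilde\Theta_m^{\mathrm{cvx}}$. \qed

\section{Proofs of additional results}\label{app:more}

\subsection{Proof of Corollary~\ref{cor:width}}

Propositions~\ref{prop:split} and~\ref{prop:identity} hold for any $\ell$. The
first gives $\cP_m^*\le\inf_{\cW_m}\cL_\beta^c$, and the second gives the
reverse inequality. If $W$ minimizes $\cL_\beta^c$ on $\cW_m$, then
$S_m(W)\subseteq\Theta_m^*$ by Proposition~\ref{prop:split}. Conversely, if
$\theta\in\Theta_m^*$, then \eqref{eq:identity} shows that its point $W$
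minimizes $\cL_\beta^c$ on $\cW_m$ and that every square vanishes. As in the
proof of Theorem~\ref{thm:main}, this gives $\theta\in S_m(W)$. \qed

\subsection{Proof of Lemma~\ref{lem:size}}

A convex function $\ell:\R^n\to\R$ is continuous. If it is bounded below, then
$\cL_\beta^c$ is continuous and coercive on the nonempty closed set $\cW$, so
it has a minimizer.

Take $W\in\cW^*$ with $\|W\|_0=m^*$, and suppose that $m^*>n$. Then there is a
nontrivial relation $\sum_i c_iD_iXw_i=0$, indexed by the nonzero blocks. After
a change of sign we may assume $\sum_i c_i\|w_i\|\ge0$. Some $c_i$ is then
positive, and we normalize so that $\max_i c_i=1$. Replacing each nonzero $w_i$
by $(1-c_i)w_i$ preserves feasibility and the prediction, does not increase the
penalty, and removes a nonzero block. This contradicts the definition of
$m^*$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

We construct $\theta'$ one group at a time. Fix $i$, and write
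\[
r=\|w_i\|,\qquad a=\sum_{j\in J_i}\alpha_j^2,\qquad
N=\sum_{j\in J_i}\big(\|u_j\|^2+\alpha_j^2\big).
\]
If $r=0$, replace the neurons of the group by zero. The squared displacement is
then $N=N-2r$.

If $r>0$, then $a>0$, and we set
\[
(u_j',\alpha_j')=\sqrt{r/a}\;|\alpha_j|\,(v_i,s_i)\qquad\text{for } j\in J_i .
\]
This is the splitting of \eqref{eq:psi} with weights $\alpha_j^2/a$. Its total
squared norm is $2r$, and its inner product with the original group is
\[
\sum_{j\in J_i}\big(u_j^\top u_j'+\alpha_j\alpha_j'\big)
=\sqrt{r/a}\,(r+a)\ \ge\ 2r .
\]
The squared displacement is therefore at most $N+2r-4r=N-2r$.

By \eqref{eq:square}, $N-2r$ is the sum of the squares of group $i$ in
\eqref{eq:identity}. Summing over $i$ gives \eqref{eq:stable}, with
$\theta'\in S_m(W)$. The last assertion follows from
$\cP_m^*=\cP_c^*\le\cL_\beta^c(W)$. \qed

\end{document}
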